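# A Short Proof of Exact Convex Relaxation and Strong Duality for a Class of Generalized Trust-Region Subproblems with Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a quadratic function under one quadratic inequality and finitely many linear inequalities. We assume the Slater condition and that the Lagrangian is strictly convex for some nonnegative multiplier. Almaadeed, Taati, Salahi and Hamdi showed that a convex quadratic relaxation (CQR) is exact, and that strong duality holds with dual attainment, if an optimal solution of the CQR satisfies complementarity or admits a suitable null direction. We give a short proof of their full result that treats both of their CQRs at once. The multiplier of the quadratic constraint comes from the intermediate value theorem, and the only result quoted beyond elementary analysis is the linear Farkas lemma. Under the same hypotheses, exactness of the semidefinite optimization (SDO) relaxation, global optimality conditions and an S-lemma follow from a single identity.

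**Keywords:** generalized trust-region subproblem; convex quadratic relaxation; strong duality; Farkas lemma

## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
p^*:=\inf\quad & q_1(x):=x^TAx+2a^Tx\\
& q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& c_i^Tx\le d_i,\quad i=1,\dots,m,
\end{aligned}\tag{1}
$$

with symmetric, possibly indefinite $A,B\in\mathbb R^{n\times n}$, vectors $a,b,c_i\in\mathbb R^n$ and scalars $\beta,d_i$. For $m=0$ it is the generalized trust-region subproblem (GTRS). When $q_2\le0$ describes a ball, it is the extended trust-region subproblem (eTRS).

A single linear inequality can already create a duality gap. For eTRS, Jeyakumar and Li [2] excluded a gap under the Slater condition and a dimension condition, by proving that a joint range is convex. Ho-Nguyen and Kılınç-Karzan [3] proved that a convex relaxation is exact under a condition weaker than the dimension condition. They move its solution along an eigenvector until it reaches the sphere. Recently, Huy et al. [4] extended the joint-range method to further systems of convex quadratic constraints, one of them strictly convex.

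For GTRS, Jiang and Li [5] derived two convex quadratic reformulations from the S-lemma and recovered solutions along null directions. Wang and Kılınç-Karzan [6] used such directions to prove exactness directly, by an argument that does not construct multipliers. For general quadratic programs, the SDO bound can be described through the convex Lagrangians, as observed by Fujie and Kojima [7]. The proof of this fact in Reference [8] uses conic duality and a minimax theorem.

Almaadeed, Taati, Salahi and Hamdi [1] carried the reformulations of Reference [5] over to problem (1), where they become relaxations. Their main result ([1], Theorems 1 and 2) lists six cases in which the CQR is exact, strong duality holds, the dual is solvable and a solution of (1) can be recovered. Related exactness conditions appear in References [9,10]. The proof in Reference [1] is the only one we know for the full statement. It uses simultaneous diagonalization, boundedness results for GTRS, a Karush–Kuhn–Tucker (KKT) system for each CQR and a quoted lemma on the sign of $z^TBz$, and it then goes through the six cases.

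Under the assumptions of Reference [1], we simplify this proof in three ways.

(i) We obtain the multipliers without the KKT theorem for nonlinear constraints, the S-lemma, conic duality or joint-range convexity. The key fact is that $q_2$ cannot vanish at a point of the polyhedron where $q_1+\lambda q_2$ lies below the CQR value. The intermediate value theorem then gives the multiplier of $q_2$, and the Farkas lemma gives the others.

(ii) One pair of inequalities justifies the recovery step for both CQRs and for either sign of $q_2$. No diagonalization and no result on GTRS is needed.

(iii) The argument allows an inequality where Theorems 1 and 2 of Reference [1] require an equality. Their data-based criterion ([1], Lemma 3) therefore needs no separate argument.

The ingredients have precedents. The move along a null direction is part of the statement in Reference [1] and goes back at least to References [3,5,6]; the last two also obtain its curvature from a definite member of the pencil. The supremum of the convex Lagrangians, and the multipliers attaining it, are used in References [7,8]. Our sign argument is a one-parameter instance of the connectedness method in minimax theory (see Joó [11] and Ricceri [12]). Arguments of this kind were applied to quadratic functions by Yuan [13] and by Tuy and Tuan [14]. Our contribution is the resulting short proof for problem (1).

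Section 2 states the main theorem, and Section 3 derives its consequences. The proof of the theorem is contained in Appendix A.

**Notation 1.** We write $A\succ0$ ($A\succeq0$) for a positive definite (semidefinite) matrix, and $A\bullet B:=\operatorname{trace}(AB)$. We put

$$
P:=\{x: c_i^Tx\le d_i,\ i=1,\dots,m\},\qquad L_\lambda:=q_1+\lambda q_2 .
$$

The Lagrangian of (1) and the dual value are

$$
\mathcal L(x,\lambda,s):=L_\lambda(x)+\sum_{i=1}^m s_i(c_i^Tx-d_i),\qquad d^*:=\sup_{\lambda\ge0,\ s\ge0}\ \inf_{x\in\mathbb R^n}\mathcal L(x,\lambda,s).
$$

For nonnegative multipliers we have $\mathcal L\le q_1$ at feasible points, so $d^*\le p^*$.

## 2. Exact Convex Relaxation, Recovery of a Minimizer and Strong Duality

We work under the two assumptions of Reference [1].

**Assumption 1.** $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$.

**Assumption 2.** $q_2(\hat x)<0$ for some $\hat x\in P$.

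Let $\Lambda:=\{\lambda\ge0: A+\lambda B\succeq0\}$, the set of multipliers for which $L_\lambda$ is convex. It is closed and convex, and it contains $\hat\lambda$ and all slightly larger numbers. Hence exactly one of the following holds.

**Condition 1.** $\Lambda=[\lambda_1,\lambda_2]$ with $0\le\lambda_1<\lambda_2<\infty$.

**Condition 2.** $\Lambda=[\lambda_1,\infty)$ with $\lambda_1\ge0$.

Our $\lambda_1$ is denoted by $\hat\lambda_1$ in Reference [1]. With $h_j:=L_{\lambda_j}$, the CQRs under Conditions 1 and 2 are, respectively,

$$
\inf_{x,t}\ \{t:\ h_1(x)\le t,\ h_2(x)\le t,\ x\in P\}\tag{2}
$$

and

$$
\inf_x\ \{h_1(x):\ q_2(x)\le0,\ x\in P\}.\tag{3}
$$

To treat them together, note that $\lambda\mapsto L_\lambda(x)$ is affine with slope $q_2(x)$. Therefore

$$
F(x):=\sup_{\lambda\in\Lambda}L_\lambda(x)=
\begin{cases}
h_1(x), & q_2(x)\le0,\\
h_2(x), & q_2(x)>0 \text{ and Condition 1 holds},\\
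+\infty, & q_2(x)>0 \text{ and Condition 2 holds}.
\end{cases}\tag{4}
$$

Under Condition 1 this equals $\max\{h_1(x),h_2(x)\}$. So in both cases the CQR is the problem

$$
v:=\inf_{x\in P}F(x).\tag{5}
$$

The optimal solutions of (3) are the minimizers $x^*$ of (5), and those of (2) are the pairs $(x^*,F(x^*))$.

**Lemma 1.** *Under Assumptions 1 and 2, $v$ is finite and problem (5) has a minimizer.*

The proof is in Appendix A.1. The next lemma certifies $v$ as a dual bound for (1), whether or not the CQR is exact.

**Lemma 2.** *Under Assumptions 1 and 2, let $x^*$ be a minimizer of (5). There are $\lambda^*\in\Lambda$ and $s^*\ge0$ such that*

$$
\mathcal L(x,\lambda^*,s^*)=v+(x-x^*)^T(A+\lambda^*B)(x-x^*)\ \ge\ v\qquad\text{for all }x\in\mathbb R^n.\tag{6}
$$

The proof is in Appendix A.2. It remains to find a feasible point of (1) with objective value at most $v$. Define

$$
Z(\lambda):=\{z\ne0:\ (A+\lambda B)z=0,\ \ (a+\lambda b)^Tz\le0,\ \ c_i^Tz\le0,\ i=1,\dots,m\}.
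$$

Given a minimizer $x^*$ of (5), put $\mu:=\lambda_1$ if $q_2(x^*)\le0$ and $\mu:=\lambda_2$ otherwise. By (4), the second alternative occurs only under Condition 1, and in either case

$$
L_\mu(x^*)=F(x^*)=v.\tag{7}
$$

**Theorem 1.** *Under Assumptions 1 and 2, let $x^*$ be any minimizer of (5) for which one of the following is true:*

*(a) $\mu\,q_2(x^*)=0$;*

*(b) $q_2(x^*)\ne0$ and $Z(\mu)\neq\emptyset$.*

*Then $p^*=v=d^*$, and the dual supremum is attained. In case (a), $x^*$ solves (1). In case (b), for every $z\in Z(\mu)$ the equation $q_2(x^*+\alpha z)=0$ has exactly one positive root $\alpha^*$, and $x^*+\alpha^*z$ solves (1).*

The proof is in Appendix A.3.

**Remark 1.** Theorem 1 contains Theorems 1 and 2 of Reference [1], which draw the same conclusions from the six hypotheses below. Here $Z_0(\lambda)$ is the set of $z\in Z(\lambda)$ with $(a+\lambda b)^Tz=0$. The first four rows concern (2), and their third column follows from $t^*=\max\{h_1(x^*),h_2(x^*)\}$ and $h_2-h_1=(\lambda_2-\lambda_1)q_2$. The last two rows concern (3).

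| Item in [1] | Hypothesis | Consequence | Case |
|---|---|---|---|
| Theorem 1(1) | $h_1(x^*)=h_2(x^*)=t^*$ | $q_2(x^*)=0$ | (a) |
| Theorem 1(2) | $h_1(x^*)<t^*$, $Z_0(\lambda_2)\ne\emptyset$ | $q_2(x^*)>0$, $\mu=\lambda_2$ | (b) |
| Theorem 1(3) | $h_2(x^*)<t^*$, $\lambda_1=0$ | $q_2(x^*)<0$, $\mu=0$ | (a) |
| Theorem 1(4) | $h_2(x^*)<t^*$, $\lambda_1>0$, $Z_0(\lambda_1)\ne\emptyset$ | $q_2(x^*)<0$, $\mu=\lambda_1$ | (b) |
| Theorem 2(1) | $q_2(x^*)=0$ | $\mu\,q_2(x^*)=0$ | (a) |
| Theorem 2(2) | $q_2(x^*)<0$, $Z_0(\lambda_1)\ne\emptyset$ | $\mu=\lambda_1$ | (b) |

**Example 1.** The following instance from Reference [1] separates the roles of Lemma 2 and Theorem 1. Minimize $-\tfrac12x^2-\tfrac12x$ subject to $x^2-1\le0$ and $x\le\tfrac12$. Here $\Lambda=[\tfrac12,\infty)$, $x^*=\tfrac12$ and $v=-\tfrac34$, and (6) holds with $\lambda^*=s^*=\tfrac12$. However, $\mu\,q_2(x^*)\ne0$ and $Z(\mu)=\emptyset$, and indeed $p^*=-\tfrac38>v$.

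## 3. Conditions on the Data and Exact SDO-Relaxation

We now deduce the results of Section 3 of Reference [1]. Let $M,M_0,M_i$ ($1\le i\le m$) and $I_0$ be the symmetric matrices of order $n+1$ whose quadratic forms at the vector $(x,1)$ equal $q_1(x)$, $q_2(x)$, $c_i^Tx-d_i$ and $1$, respectively. The SDO-relaxation of (1) is

$$
p_r^*:=\inf\{M\bullet X:\ M_i\bullet X\le0,\ i=0,\dots,m,\ \ I_0\bullet X=1,\ \ X\succeq0\}.\tag{8}
$$

Taking $X=(x,1)(x,1)^T$ for feasible $x$ shows that $p_r^*\le p^*$.

**Condition 3.** $Z(\lambda)\ne\emptyset$ for every finite, positive endpoint $\lambda$ of $\Lambda$.

Each of the three alternatives in Condition 3 of Reference [1] implies this condition.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that Condition 3 holds or, more generally, that some minimizer of (5) satisfies (a) or (b). Then:*

*(1) $p^*=v=d^*=p_r^*$, and the Lagrangian dual is solvable.*

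*(2) A feasible point $x$ solves problem (1) if and only if there are $\lambda\ge0$ and $s\ge0$ with*

$$
\nabla_x\mathcal L(x,\lambda,s)=0,\quad \lambda q_2(x)=0,\quad s_i(c_i^Tx-d_i)=0\ \ (1\le i\le m),\quad A+\lambda B\succeq0.\tag{9}
$$

*(3) For $\gamma\in\mathbb R$, we have $q_1+\gamma\ge0$ on the feasible set if and only if $\mathcal L(\cdot,\lambda,s)+\gamma\ge0$ on $\mathbb R^n$ for some $\lambda\ge0$ and $s\ge0$.*

**Proof.** Under Condition 3, take any minimizer $x^*$ from Lemma 1. If (a) fails, then $q_2(x^*)\ne0$ and $\mu$ is a positive endpoint, so (b) holds. Thus Theorem 1 applies under either hypothesis and gives $p^*=v=d^*$ with dual attainment.

(1) Identity (6) says that

$$
M+\lambda^*M_0+\sum_{i=1}^m s_i^*M_i-vI_0=\begin{bmatrix}I_n&-x^*\end{bmatrix}^T(A+\lambda^*B)\begin{bmatrix}I_n&-x^*\end{bmatrix}\succeq0 .
$$

The inner product with any feasible $X$ of (8) gives $M\bullet X\ge v$. Hence $v\le p_r^*\le p^*=v$.

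(2) If $x$ is optimal, then $q_1(x)=v$, and (6) becomes

$$
(x-x^*)^T(A+\lambda^*B)(x-x^*)+\lambda^*\bigl(-q_2(x)\bigr)+\sum_{i=1}^m s_i^*(d_i-c_i^Tx)=0 .
$$

All terms are nonnegative, so all vanish. As $A+\lambda^*B\succeq0$, it follows that $\nabla_x\mathcal L(x,\lambda^*,s^*)=2(A+\lambda^*B)(x-x^*)=0$, which proves (9). Conversely, (9) shows that $x$ minimizes the convex function $\mathcal L(\cdot,\lambda,s)$ with value $q_1(x)$. Thus $q_1(x)\le d^*\le p^*$.

(3) If $q_1+\gamma\ge0$ on the feasible set, then $v+\gamma\ge0$, and (6) supplies the multipliers. The converse holds because $\mathcal L\le q_1$ at feasible points. ∎

## 4. Conclusions

Under Assumptions 1 and 2, the main theorems of Reference [1] rest on two facts. The CQR value always has the certificate (6), obtained from the intermediate value theorem and the Farkas lemma. When (a) or (b) holds, a feasible point attains this value, either at the CQR solution or on a ray leaving it. The same certificate then gives the exact SDO-relaxation, the optimality conditions and the S-lemma.

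## Appendix A

We quote one result, on linear inequalities.

**Farkas lemma** ([15], Corollary 22.3.1). *Let $J$ be finite and $g,c_i\in\mathbb R^n$ for $i\in J$. If $g^Tu\ge0$ for every $u$ with $c_i^Tu\le0$ for all $i\in J$, then $g+\sum_{i\in J}s_ic_i=0$ for some $s_i\ge0$.*

### Appendix A.1. Proof of Lemma 1

As a supremum of continuous functions, $F$ is lower semicontinuous. It is finite at $\hat x\in P$, and $F(x)\ge L_{\hat\lambda}(x)\to\infty$ as $\|x\|\to\infty$. So $F$ attains a finite minimum on the closed set $P$. ∎

### Appendix A.2. Proof of Lemma 2

*The multiplier of $q_2$.* We claim that at least one of the convex sets

$$
S_\lambda:=\{x\in P:\ L_\lambda(x)<v\},\qquad\lambda\in\Lambda,
$$

is empty. Suppose that none is.

If $x\in S_\lambda$, then $L_\lambda(x)<v\le F(x)$, so $\lambda$ does not maximize the affine function $\nu\mapsto L_\nu(x)$ over $\Lambda$. Its slope $q_2(x)$ is therefore nonzero. For the same reason, the slope is positive if $\lambda=\lambda_1$ and negative if $\lambda=\lambda_2$.

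By the intermediate value theorem, $q_2$ has a single sign $\sigma(\lambda)\in\{+1,-1\}$ on the convex set $S_\lambda$. A point of $S_\lambda$ also lies in $S_\nu$ for all $\nu\in\Lambda$ near $\lambda$. Thus $\sigma$ is locally constant on the interval $\Lambda$, and so $\sigma\equiv\sigma(\lambda_1)=+1$.

Under Condition 1, this contradicts $\sigma(\lambda_2)=-1$. Under Condition 2, $q_2(\hat x)<0$ gives $\hat x\in S_\lambda$ for large $\lambda$, and hence $\sigma(\lambda)=-1$, again a contradiction. So $S_{\lambda^*}=\emptyset$ for some $\lambda^*\in\Lambda$.

*The linear multipliers.* Now $L_{\lambda^*}\ge v$ on $P$, while $L_{\lambda^*}(x^*)\le F(x^*)=v$. Thus $x^*$ minimizes $L_{\lambda^*}$ over $P$, with value $v$. Let $g:=\nabla L_{\lambda^*}(x^*)$ and $J:=\{i:c_i^Tx^*=d_i\}$. If $c_i^Tu\le0$ for all $i\in J$, then $x^*+\varepsilon u\in P$ for small $\varepsilon>0$, so $g^Tu\ge0$.

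The Farkas lemma gives $s^*\ge0$, zero outside $J$, with $g+\sum_is_i^*c_i=0$. The quadratic function $\mathcal L(\cdot,\lambda^*,s^*)$ then has value $v$ and gradient $0$ at $x^*$, and its Hessian is $2(A+\lambda^*B)\succeq0$. This is (6). ∎

### Appendix A.3. Proof of Theorem 1

It suffices to show that the point $\bar x$ named in the theorem is feasible for (1) and satisfies $q_1(\bar x)\le v$. Indeed, Lemma 2 then gives

$$
v\le\inf_x\mathcal L(x,\lambda^*,s^*)\le d^*\le p^*\le q_1(\bar x)\le v .
$$

So equality holds throughout, $\bar x$ solves (1), and $(\lambda^*,s^*)$ solves the dual.

(a) Take $\bar x=x^*$. If $q_2(x^*)$ were positive, then $\mu=\lambda_2>0$ would contradict $\mu\,q_2(x^*)=0$. Hence $x^*$ is feasible, and $q_1(x^*)=L_\mu(x^*)=v$ by (7).

(b) Let $z\in Z(\mu)$. From $(A+\mu B)z=0$ and (7), we obtain

$$
(\hat\lambda-\mu)\,z^TBz=z^T(A+\hat\lambda B)z>0,\qquad(\hat\lambda-\mu)\,q_2(x^*)=L_{\hat\lambda}(x^*)-F(x^*)\le0 .
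$$

Since $q_2(x^*)\ne0$, the numbers $z^TBz$ and $q_2(x^*)$ are nonzero and have opposite signs. They are the leading and constant coefficients of the quadratic $\alpha\mapsto q_2(x^*+\alpha z)$, which therefore has exactly one positive root $\alpha^*$.

The point $\bar x:=x^*+\alpha^*z$ satisfies $q_2(\bar x)=0$, and it lies in $P$ because $c_i^Tz\le0$ for all $i$. Finally,

$$
q_1(\bar x)=L_\mu(\bar x)=L_\mu(x^*)+2\alpha^*(a+\mu b)^Tz\le v. \qquad ∎
$$
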